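\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}[1]{\mathrm{Pr}_{#1}(\lozenge^{\leq t} g)}

\title{A Short Proof of the Timed Reachability Bound for Approximately Bisimilar Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Timed Reachability Bound}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Spork, Baier, Katoen, Kl\"uppelholz and Piribauer showed that, in a finite continuous-time Markov chain with exit rates at most $q$, the probabilities with which two $(\eps,\delta)$-bisimilar states reach an absorbing, uniquely labeled goal by time $t$ differ by at most $1-e^{-qt(e^{\delta}(1+\eps)-1)}$. We give a short, self-contained proof, made of one integration over level sets and one induction. It needs no matching theorem and no earlier bound for discrete time. For $\eps\le 1$, it improves the factor $e^{\delta}(1+\eps)-1$ to the optimal value $1-e^{-\delta}(1-\eps)$. A separate argument from the same lemma determines the worst-case difference exactly.
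\end{abstract}

\section{Introduction}

Many questions about a continuous-time Markov chain (CTMC) ask for the probability $\reach{s}$ of getting from a state $s$ to a goal $g$ before a deadline $t$ \cite{BHHK03}. Since the parameters of a model are typically estimates, one wants to know how far this probability can move when they change.

Spork et al.\ \cite{SBKKP25} answer this question with \emph{$(\eps,\delta)$-bisimilarity}, written $\sim_{\eps,\delta}$. Related states may differ by $\eps$ in their jump probabilities and by a factor $e^\delta$ in their exit rates. The central guarantee for this relation \cite[Prop.~14]{SBKKP25} concerns finite CTMCs with exit rates at most $q$ and an absorbing, uniquely labeled goal. It states that $s\sim_{\eps,\delta}s'$ implies
\begin{equation}\label{eq:main}
|\reach{s}-\reach{s'}|\;\le\;1-e^{-qt(e^{\delta}(1+\eps)-1)} .
\end{equation}
Solving for $\eps$ and $\delta$ gives the tolerances that keep the error below a prescribed threshold \cite[Thm.~17]{SBKKP25}.

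The proof in \cite{SBKKP25} has three stages. A calculation with three cases shows that related states stay approximately bisimilar in the uniformized chain. A theorem of Bian and Abate \cite{BA17}, proved with an extension of Hall's matching theorem, then bounds the error after $k$ discrete steps. Finally, the step bounds are averaged with Poisson weights.

We keep the averaging and replace the first two stages. The idea is to follow the vector of reachability probabilities itself, and to record the margin $m$ by which the differences between related states stay below the trivial bound $1$. One step of the uniformized chain retains at least the fraction $\kappa=e^{-\delta}(1-\eps)$ of this margin. The smallest example already shows this constant.

\begin{example}\label{ex:intro}
Let $\eps\le1$. State $s$ has exit rate $q$ and moves to $g$. An equally labeled state $s'$ has exit rate $e^{-\delta}q$. It moves to $g$ with probability $1-\eps$ and to an absorbing fail state otherwise. Then $s\sim_{\eps,\delta}s'$, and
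\[
\reach{s}-\reach{s'}=(1-e^{-qt})-(1-\eps)(1-e^{-e^{-\delta}qt}),
\]
which is $(1-\kappa)qt+O(t^2)$ for $t\to0$.
\end{example}

\paragraph{Main Contributions.} All results concern finite CTMCs with an absorbing, uniquely labeled goal.
\begin{itemize}
\item We prove (\ref{eq:main}) and the resulting tolerance theorem for all $\eps,\delta\ge0$, using only the definition of $\sim_{\eps,\delta}$ and the uniformization formula. For $\eps\le1$ the proof gives the bound $1-e^{-qt(1-\kappa)}$. This is strictly smaller than (\ref{eq:main}) if $\delta,t>0$, and by Example~\ref{ex:intro} its factor $1-\kappa$ cannot be lowered (Section~\ref{sec:bound}).
\item As a supplement, we rederive the Erlang formula and the Erlang bound of \cite{SBKKP25} for accelerated uniform chains. We then determine the exact worst-case difference for given $\eps\le1$, $\delta$, $q$ and $t$ (Section~\ref{sec:worst}). The proof of (\ref{eq:main}) does not depend on this part.
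\end{itemize}

\paragraph{Related Work.}
The closest works are \cite{SBKKP25} and \cite{BA17}; we know of no other proof of (\ref{eq:main}). The underlying discrete-time notion, $\eps$-bisimulation, is due to Desharnais, Laviolette and Tracol \cite{DLT08}. The theorem of \cite{BA17} covers arbitrary sets of finite traces and general state spaces, and so says more than is needed here. Like our proof, it proceeds by induction over all related pairs at once. Its induction step matches the successors of related states, and such matchings can also be expressed by weight functions \cite[Lem.~3.3]{SBKPQ24}. We avoid constructing them.

The tool that replaces the matching is classical. Integration over level sets is a standard way to pass from the L\'evy--Prokhorov distance of two measures to a comparison of integrals; see \cite[Chap.~3, Sect.~3]{EK86}. Desharnais and Sokolova \cite{DS25} identified that distance as the one behind $\eps$-bisimulation, and dual descriptions of it by real-valued functions appear in \cite{WSNKF25,FSWKN26}. Our treatment of unequal exit rates is an algebraic form of the usual synchronization of two exponential clocks. What we add is the observation that these two devices shrink the same margin multiplicatively, so that one induction suffices.

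Transient error bounds for aggregated CTMCs are studied in \cite{MS24,Mic25,HTZ26}. They are computed from the generators of a given chain and its aggregation, whereas the bounds here depend only on $\eps$, $\delta$ and $qt$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Markov chains.} A CTMC $\M$ consists of a finite state set $S$, a stochastic matrix $P$ on $S$, exit rates $E\colon S\to\mathbb{R}_{>0}$ and a labeling $L$. The chain stays in $s$ for an exponentially distributed time with rate $E(s)$ and then jumps according to $P(s,\cdot)$. Self-loops are allowed. For $A\subseteq S$ and $f\colon S\to\mathbb{R}$ we write
\[
P(s,A)=\sum_{r\in A}P(s,r),\qquad Pf(s)=\sum_{r\in S}P(s,r)f(r).
\]
As in \cite[Sect.~4]{SBKKP25}, the goal $g$ satisfies $P(g,g)=1$ and no other state has its label. Its indicator function is $\mathbf{1}_g$. Throughout, $t\ge0$, $q\ge\max_s E(s)$ and $0^0=1$.

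\smallskip\noindent
\textbf{Uniformization.} The \emph{uniformization} of $\M$ with rate $q$ \cite{Jen53} is the stochastic matrix $\Pbar$ given by
\begin{equation}\label{eq:lazy}
\Pbar f(s)=\Bigl(1-\frac{E(s)}{q}\Bigr)f(s)+\frac{E(s)}{q}\,Pf(s).
\end{equation}
The generator of $\M$ is $q(\Pbar-I)$, and $g$ is absorbing. Expanding $e^{qt(\Pbar-I)}\mathbf{1}_g$ therefore gives
\begin{equation}\label{eq:poisson}
\reach{s}=\sum_{k\ge0}e^{-qt}\frac{(qt)^k}{k!}\,\Pbar^k\mathbf{1}_g(s).
\end{equation}

\smallskip\noindent
\textbf{Approximate bisimulation.} For a relation $R\subseteq S\times S$ and $A\subseteq S$, let $R(A)$ be the set of all $s'$ such that $(s,s')\in R$ for some $s\in A$.

\begin{definition}[\cite{SBKKP25}]
Let $\eps,\delta\ge0$. A reflexive, symmetric relation $R$ on $S$ is an \emph{$(\eps,\delta)$-bisimulation} if every $(s,s')\in R$ satisfies
\begin{enumerate}
\item $L(s)=L(s')$,
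\item $e^{-\delta}E(s)\le E(s')\le e^{\delta}E(s)$ \hfill ($\delta$-condition),
\item $P(s,A)\le P(s',R(A))+\eps$ for all $A\subseteq S$ \hfill ($\eps$-condition).
\end{enumerate}
We write $s\sim_{\eps,\delta}s'$ if some such $R$ contains $(s,s')$.
\end{definition}

\section{Bounding the Difference in Timed Reachability}\label{sec:bound}

In this section we prove (\ref{eq:main}). The first step transfers the $\eps$-condition from sets to functions: a jump costs at most the fraction $\eps$ of the margin. The proof of (\ref{eq:main}) uses only the case $h=f$.

\begin{lemma}\label{lem:step}
Let $R$ be an $(\eps,\delta)$-bisimulation, $f,h\colon S\to[0,1]$ and $m\in[0,1]$. If $f(s)-h(s')\le1-m$ for all $(s,s')\in R$, then
\[
Pf(s)-Ph(s')\le1-(1-\eps)m\qquad\text{for all }(s,s')\in R.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $R(\{f>x+1-m\})\subseteq\{h>x\}$ for every $x$. We write $Pf(s)$ as an integral over level sets, bound the integrand by $1$ on $[0,1-m]$, and apply the $\eps$-condition on the rest:
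\begin{align*}
Pf(s)=\int_0^1P(s,\{f>x\})\,dx
&\le 1-m+\int_0^m P(s,\{f>x+1-m\})\,dx\\
&\le 1-m+\int_0^m\bigl(P(s',\{h>x\})+\eps\bigr)\,dx\\
&\le 1-m+Ph(s')+\eps m. \tag*{\qed}
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\ge0$ and $\kappa=e^{-\delta}\max\{0,1-\eps\}$. If $s\sim_{\eps,\delta}s'$, then
\[
|\reach{s}-\reach{s'}|\;\le\;1-e^{-qt(1-\kappa)}\;\le\;1-e^{-qt(e^{\delta}(1+\eps)-1)} .
\]
\end{theorem}

\begin{proof}
The $\eps$-condition is vacuous for $\eps\ge1$, so we may assume $\eps\le1$. Let $R$ be an $(\eps,\delta)$-bisimulation. We show by induction on $k$ that
\begin{equation}\label{eq:ind}
|\Pbar^k\mathbf{1}_g(s)-\Pbar^k\mathbf{1}_g(s')|\le1-\kappa^k\qquad\text{for all }(s,s')\in R .
\end{equation}
For $k=0$ this holds because $g$ is related only to itself.

Assume (\ref{eq:ind}) for $k$, and put $f=\Pbar^k\mathbf{1}_g$ and $m=\kappa^k$. Name a related pair so that $a=E(s)/q$ is at least $b=E(s')/q$. Then $e^{-\delta}a\le b\le a\le1$. By (\ref{eq:lazy}),
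\begin{align*}
\Pbar f(s)-\Pbar f(s')={}&(1-a)\bigl(f(s)-f(s')\bigr)+b\bigl(Pf(s)-Pf(s')\bigr)\\
&+(a-b)\bigl(Pf(s)-f(s')\bigr).
\end{align*}
The three terms stand for the cases in which neither state jumps, both jump, or only $s$ jumps. In absolute value, the first difference is at most $1-m$ by induction. The second is at most $1-(1-\eps)m$ by Lemma~\ref{lem:step} and the symmetry of $R$. The third is at most $1$. Hence
\[
|\Pbar f(s)-\Pbar f(s')|\le1-m\bigl(1-a+(1-\eps)b\bigr)\le1-m(1-a+\kappa a)\le1-\kappa m,
\]
which completes the induction. Inserting (\ref{eq:ind}) into (\ref{eq:poisson}) yields
\[
|\reach{s}-\reach{s'}|\le\sum_{k\ge0}e^{-qt}\frac{(qt)^k}{k!}(1-\kappa^k)=1-e^{-qt(1-\kappa)} .
\]
Finally, $1-\kappa\le e^\delta(1+\eps)-1$, because
$e^\delta(1+\eps)+\kappa=(e^\delta+e^{-\delta})+\eps(e^\delta-e^{-\delta})\ge2$. \qed
\end{proof}

The tolerance theorem follows by rearranging the bound.

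\begin{corollary}[{\cite[Thm.~17]{SBKKP25}}]\label{cor:tol}
Let $\theta\in[0,1)$, $t>0$ and $\eps,\delta\ge0$ with
\[
e^{\delta}(1+\eps)\le1-\frac{\ln(1-\theta)}{qt}.
\]
Then $s\sim_{\eps,\delta}s'$ implies $|\reach{s}-\reach{s'}|\le\theta$.
\end{corollary}

\begin{proof}
The hypothesis says that the last bound in Theorem~\ref{thm:main} is at most $\theta$. \qed
\end{proof}

The ranges for $\eps$ and $\delta$ given in \cite{SBKKP25} are this hypothesis solved for $\eps$ and for $\delta$. By the first bound in Theorem~\ref{thm:main}, the weaker hypothesis $\kappa\ge1+\ln(1-\theta)/(qt)$ is already enough.

\begin{remark}
Suppose that states earn reward at strictly positive rates $\rho(s)$, and that related states have equal reward rates. The reward earned during one stay in $s$ is exponentially distributed with rate $E(s)/\rho(s)$. Replacing $E$ by $E/\rho$ thus turns reward into time \cite{BHHK00} and preserves the $\delta$-condition. As in \cite[Sect.~6]{SBKKP25}, Theorem~\ref{thm:main} then applies to reward-bounded reachability, with the reward bound in place of $t$ and with $q\ge\max_sE(s)/\rho(s)$.
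\end{remark}

\section{Changing Rates and the Exact Worst Case}\label{sec:worst}

For $\delta>0$, the bound of Theorem~\ref{thm:main} is sharp to first order in $t$, but it can be improved for fixed $t$. We first look at a pure change of speed, and then at the general case. Let
\[
\Phi_x(n)=\sum_{k\ge n}e^{-x}\frac{x^k}{k!},\qquad \Phi_x(\infty)=0 .
\]
This Poisson tail is nonincreasing in $n$ and nondecreasing in $x$. Let $K$ be the number of steps that the uniformized chain takes to reach $g$, with $K=\infty$ if it never does. Since $\Pbar^k\mathbf{1}_g(s)=\mathrm{Pr}_s(K\le k)$, formula (\ref{eq:poisson}) reads
\begin{equation}\label{eq:tail}
\reach{s}=\mathbb{E}_s[\Phi_{qt}(K)] .
\end{equation}
This identity gives the Erlang formula and the Erlang bound of Spork et al.\ directly.

\begin{proposition}[{\cite[Sect.~5]{SBKKP25}}]\label{prop:erlang}
Let all exit rates of $\M$ be $1$, and let $c\M$ arise by multiplying them by $c=e^\delta>1$. Let $p_n$ be the probability of first reaching $g$ from $s$ after exactly $n$ jumps, and put
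\[
D_n(t)=\sum_{k=0}^{n-1}\frac{t^k}{k!}\bigl(e^{-t}-c^ke^{-ct}\bigr),\qquad N=\Bigl\lceil\frac{(c-1)t}{\delta}\Bigr\rceil .
\]
Then
\[
|\mathrm{Pr}^{c\M}_s(\lozenge^{\le t}g)-\mathrm{Pr}^{\M}_s(\lozenge^{\le t}g)|=\sum_{n\ge1}p_nD_n(t)\le D_N(t).
\]
\end{proposition}

\begin{proof}
Uniformized with rates $1$ and $c$, respectively, both chains have $\Pbar=P$. Since $D_n(t)=\Phi_{ct}(n)-\Phi_t(n)\ge0$, the equality follows from (\ref{eq:tail}). The $k$-th summand of $D_n(t)$ is nonnegative for $k<N$ and nonpositive for $k\ge N$. So $D_n(t)\le D_N(t)$ for all $n$. \qed
\end{proof}

Combined with Lemma~\ref{lem:step}, identity (\ref{eq:tail}) also handles both tolerances at once.

\begin{theorem}\label{thm:worst}
Let $\eps\in[0,1]$, $\delta\ge0$ and $q,t>0$. Put $T_n=\Phi_{qt}(n)$, $T'_n=\Phi_{e^{-\delta}qt}(n)$ and
\[
W_n=\sum_{k=1}^{n}\eps(1-\eps)^{k-1}T_k+(1-\eps)^n(T_n-T'_n).
\]
Over all CTMCs as in Section~\ref{sec:prelim} with exit rates at most $q$, and all pairs $s\sim_{\eps,\delta}s'$, the supremum of $|\reach{s}-\reach{s'}|$ equals $\sup_{n\ge0}W_n$.
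\end{theorem}

\paragraph{Proof sketch.}
The value $W_n$ is attained by two paths of length $n$ to $g$. One is traversed at rate $q$ and offers a shortcut to $g$ with probability $\eps$ in every step. The other is traversed at rate $e^{-\delta}q$ and fails with probability $\eps$ in every step. For the upper bound, we cap the exit rates at $e^{-\delta}q$ for the run from $s'$ and apply Lemma~\ref{lem:step} to shifted versions of (\ref{eq:tail}). The complete proof is in Appendix~\ref{app:worst}. \qed

\medskip

For $\delta=0$, the $W_n$ increase to $1-e^{-qt\eps}$, the value known to be tight from \cite[Ex.~16]{SBKKP25}. For $\eps=0<\delta$ we have $W_n=D_n(e^{-\delta}qt)$, which is largest at $n=\lceil(1-e^{-\delta})qt/\delta\rceil$. Thus an Erlang bound holds for all $(0,\delta)$-bisimilar states, without the uniform exit rates or the transitive bisimulation assumed in \cite[Sect.~5]{SBKKP25}.

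\section{Conclusion and Future Work}

The timed reachability bound for $(\eps,\delta)$-bisimilar states rests on one fact: a uniformized step retains the fraction $\kappa$ of the margin of any $[0,1]$-valued function. Proving this fact directly removes the need for matchings and for a bisimulation on the uniformized chain, and it gives the optimal factor in the exponent.

We have not revisited the spectral estimates of \cite{SBKKP25} or the case of zero rewards. The extremal chains for Theorem~\ref{thm:worst} grow with $n$, so it would be interesting to find the worst case among chains with a fixed number of states.

\begin{thebibliography}{99}

\bibitem{BHHK00}
Baier, C., Haverkort, B., Hermanns, H., Katoen, J.-P.: On the logical characterisation of performability properties. In: ICALP 2000. LNCS, vol.~1853, pp.~780--792. Springer (2000)

\bibitem{BHHK03}
Baier, C., Haverkort, B., Hermanns, H., Katoen, J.-P.: Model-checking algorithms for continuous-time Markov chains. IEEE Trans. Software Eng. \textbf{29}(6), 524--541 (2003)

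\bibitem{BA17}
Bian, G., Abate, A.: On the relationship between bisimulation and trace equivalence in an approximate probabilistic context. In: FoSSaCS 2017, pp.~321--337. Springer (2017). Extended version: arXiv:1701.04547

\bibitem{DLT08}
Desharnais, J., Laviolette, F., Tracol, M.: Approximate analysis of probabilistic processes: logic, simulation and games. In: QEST 2008, pp.~264--273. IEEE (2008)

\bibitem{DS25}
Desharnais, J., Sokolova, A.: $\eps$-Distance via L\'evy-Prokhorov lifting. arXiv:2507.10732 (2025)

\bibitem{EK86}
Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)

\bibitem{FSWKN26}
Forster, J., Schr\"oder, L., Wild, P., K\"onig, B., Nora, P.: Computing distinguishing formulae for threshold-based behavioural distances. arXiv:2602.12084 (2026)

\bibitem{HTZ26}
Hu, B., Taylor, L., Zhang, Z.: Harmonic-mean aggregation of continuous-time Markov chains with reachability error bounds. arXiv:2611.21402 (2026)

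\bibitem{Jen53}
Jensen, A.: Markoff chains as an aid in the study of Markoff processes. Skand. Aktuarietidskr. \textbf{36}, 87--91 (1953)

\bibitem{Mic25}
Michel, F.: Wasserstein error bounds for aggregations of continuous-time Markov chains. arXiv:2512.16634 (2025)

\bibitem{MS24}
Michel, F., Siegle, M.: Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618 (2024)

\bibitem{SBKKP25}
Spork, T., Baier, C., Katoen, J.-P., Kl\"uppelholz, S., Piribauer, J.: Approximate probabilistic bisimulation for continuous-time Markov chains. In: CAV 2025, Part~II. LNCS, vol.~15932, pp.~56--81. Springer (2025). Numbering follows the full version, arXiv:2505.15587

\bibitem{SBKPQ24}
Spork, T., Baier, C., Katoen, J.-P., Piribauer, J., Quatmann, T.: A spectrum of approximate probabilistic bisimulations. In: CONCUR 2024. Numbering follows the full version, arXiv:2407.07584

\bibitem{WSNKF25}
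Wild, P., Schr\"oder, L., Nora, P., K\"onig, B., Forster, J.: Case studies in generalized Kantorovich-Rubinstein duality. arXiv:2510.23552 (2025)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\textbf{Lower bound.} We have $W_0=0$, so let $n\ge1$. Take equally labeled states $s_0,\dots,s_{n-1}$ and $s'_0,\dots,s'_{n-1}$. Add two absorbing, uniquely labeled states $g=s_n=s'_n$ and $\bot$, both with exit rate $q$. For $i<n$:
\begin{itemize}
\item $s_i$ has exit rate $q$, and moves to $s_{i+1}$ with probability $1-\eps$ and to $g$ otherwise;
\item $s'_i$ has exit rate $e^{-\delta}q$, and moves to $s'_{i+1}$ with probability $1-\eps$ and to $\bot$ otherwise.
\end{itemize}
Let $R$ be the reflexive and symmetric closure of the pairs $(s_i,s'_i)$. The label condition and the $\delta$-condition clearly hold. If $s_{i+1}\in A$, then $P(s'_i,R(A))+\eps\ge1$, and otherwise $P(s_i,A)\le\eps$. The same holds with primed and unprimed states exchanged. So $R$ is an $(\eps,\delta)$-bisimulation. The time needed for $k$ jumps at rate $r$ is at most $t$ with probability $\Phi_{rt}(k)$. Hence
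\[
\reach{s_0}=\sum_{k=1}^n\eps(1-\eps)^{k-1}T_k+(1-\eps)^nT_n,\qquad
\reach{s'_0}=(1-\eps)^nT'_n ,
\]
and the difference is $W_n$.

\medskip\noindent
\textbf{Upper bound.} Let $R$ be an $(\eps,\delta)$-bisimulation on $\M$. Put $q'=e^{-\delta}q$, and let $\M'$ be $\M$ with the exit rates $E'(s)=\min\{E(s),q'\}$. Along a common sequence of jumps $s_0s_1\dots$, the residence times of the two chains can be written as $\xi_i/E(s_i)\le\xi_i/E'(s_i)$, with independent standard exponential variables $\xi_i$. So timed reachability probabilities in $\M'$ are at most those in $\M$. (This monotonicity is also used in \cite{SBKKP25}.)

Let $K$ and $K'$ count the steps to $g$ in the uniformizations of $\M$ with rate $q$ and of $\M'$ with rate $q'$. With $T_\infty=T'_\infty=0$, define for $j\ge0$
\[
f_j(s)=\mathbb{E}_s[T_{j+K}],\qquad h_j(s)=\mathbb{E}_s[T'_{j+K'}],\qquad
d_j=\max_{(s,s')\in R}\bigl(f_j(s)-h_j(s')\bigr).
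\]
By (\ref{eq:tail}), $\reach{s}=f_0(s)$ and $\reach{s'}\ge h_0(s')$ in $\M$. Since $R$ is symmetric, it suffices to show $d_0\le\sup_nW_n$.

Both $f_j$ and $h_j$ take values in $[0,T_j]$, and the pair $(g,g)\in R$ contributes $T_j-T'_j\ge0$ to the maximum. Hence $0\le d_j\le T_j$. Apply Lemma~\ref{lem:step} to $f_{j+1}/T_{j+1}$ and $h_{j+1}/T_{j+1}$, with $m=1-d_{j+1}/T_{j+1}$. For all $(s,s')\in R$ this gives
\[
Pf_{j+1}(s)-Ph_{j+1}(s')\le B_j:=\eps T_{j+1}+(1-\eps)d_{j+1}.
\]
Note that $B_j\ge d_{j+1}$.

Now let $(s,s')\in R$ differ from $(g,g)$, so that neither state is $g$. Put $a=E(s)/q$ and $b=E'(s')/q'=\min\{1,e^\delta E(s')/q\}$. The $\delta$-condition gives $0<a\le b$. Conditioning on the first step,
\begin{align*}
f_j(s)&=f_{j+1}(s)+a\bigl(Pf_{j+1}(s)-f_{j+1}(s)\bigr),\\
h_j(s')&=h_{j+1}(s')+b\bigl(Ph_{j+1}(s')-h_{j+1}(s')\bigr).
\end{align*}
As $T'_n$ is nonincreasing in $n$, we have $h_j\ge h_{j+1}$. So the last bracket is nonnegative, and replacing $b$ by $a$ can only lower the second right-hand side. Therefore
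\[
f_j(s)-h_j(s')\le(1-a)d_{j+1}+aB_j\le B_j .
\]
Taking the pair $(g,g)$ into account, we obtain $d_j\le\max\{T_j-T'_j,\,B_j\}$.

To unroll this recursion, put
\[
V_n=\sum_{k=1}^n\eps(1-\eps)^{k-1}T_k+(1-\eps)^nd_n .
\]
Then $V_0=d_0$, and the recursion gives $V_n\le\max\{W_n,V_{n+1}\}$. Moreover, $V_n\le W_n+T_n$. Hence $d_0\le\sup_iW_i+T_n$ for every $n$, and $T_n\to0$ as $n\to\infty$. \qed

\end{document}
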